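# The Price of Locality in Contraction Certificates for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction rates of Gokhale, Davydov and Bullo for distributed primal-dual flows deteriorate with the Laplacian eigenratio $\lambda_2/\lambda_N$. They are proved in a quadratic norm that couples only neighboring variables. We study how far these rates can be improved by constant quadratic norms that couple variables at most $r$ hops apart. Graphs are undirected and connected, local costs have curvature in $[\mu,\ell]$ with $\ell/\mu>1$ fixed, and the dual time constant is optimized. First, a rate of order $\mu\min\{1,r^2\lambda_2/\lambda_N\}$ is attainable on every graph, under both incidence and Laplacian constraints. Second, this order is optimal on cycles and, for fixed $r$, on all vertex-transitive graphs of bounded degree. Third, on the path with $N$ nodes and for $2\le r\le N$, the optimal order is $\mu(r/N)^2$ under Laplacian constraints but $\mu(r/N)^{2/3}$ under incidence constraints.

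## I. Introduction

*Problem Description and Motivation:* Consider $N$ agents that minimize a sum of smooth, $\mu$-strongly convex costs by a primal-dual flow, with agreement imposed through the incidence matrix or the Laplacian of a graph. Gokhale, Davydov and Bullo [1] proved that both flows are semicontracting. Write $\gamma=\lambda_2/\lambda_N$. For fast dual dynamics their rates are $\mu\gamma/4$ with incidence constraints and $\mu\gamma^2/4$ with Laplacian constraints, and they show that $1/4$ can be raised toward $1/3$. They point out that $\gamma$ also measures synchronizability [2], find numerically that their bounds are loose, and ask for better ones.

On the invariant subspace where contraction takes place, the squared norm of [1] is a sum of terms that involve only neighboring variables. Each term can therefore be evaluated locally, and the certificate is sparse. Without this feature, every rate below $\mu/2$ is attainable on every connected graph (Theorem 6). We ask what can be attained while keeping it.

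*Related Work:* The norm of [1] descends from the Lyapunov function of Qu and Li [3] and its contraction version in [4]. A recent extension to PID saddle-point flows [5] keeps the same cross term and the same dependence on the condition number of the constraints. Convergence rates without rank assumptions are studied in [6], and optimal unrestricted quadratic metrics for weighted gradient flows in [7]. Separable and sparse Lyapunov functions are established tools for scalable analysis [8], [9]. The closest limitations that we know concern diagonal Lyapunov functionals for hyperbolic systems [10] and local feedback on tori [11]. We know of no earlier bound on the rate that an arbitrary finite-range quadratic norm can certify for these flows.

We borrow several ideas. Cross terms that are functions of the coupling operator come from hypocoercivity [12], and Chebyshev polynomials of the Laplacian from accelerated distributed algorithms [13]. The path construction starts from the multiplier method for the semidiscrete wave equation [14]. Lemma 11 is in the spirit of the IMS localization formula [15].

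*Contributions:* (i) On every connected graph we construct $r$-local norms whose rates approach at least $\mu r^2\gamma/(1+2r^2\gamma)$. For Laplacian constraints this replaces $\gamma^2$ by $\gamma$ already at $r=1$. (ii) We prove matching obstructions on cycles and, for fixed range and degree, on vertex-transitive graphs. There, no quadratic norm of bounded range improves the incidence rate of [1] by more than a constant factor. (iii) Our main result determines the optimal order on paths, where the exponent $2/3$ appears.

The table gives the order of the rate divided by $\mu$, for $2\le r\le N$, fixed $\ell/\mu>1$, and the best dual time constant.

| Quadratic norm | Incidence | Laplacian |
|---|---|---|
| Norm and bound of [1], cycle or path | $N^{-2}$ | $N^{-4}$ |
| Best $r$-local, cycle | $(r/N)^2$ | $(r/N)^2$ |
| Best $r$-local, path | $(r/N)^{2/3}$ | $(r/N)^2$ |
| Best unrestricted | $1$ | $1$ |

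The constructions require a sufficiently small dual time constant. The obstructions hold for every time constant.

Section II defines local certificates, and Section III gives sufficient and necessary conditions for them. Section IV contains the main results. The proofs for paths are in the Appendix.

## II. Preliminaries

*Notation:* We write $\mathbf 1$ for the all-ones vector, $[u]$ for the diagonal matrix with diagonal $u$, $u^2$ for the entrywise square, and $\operatorname{sym}Z=(Z+Z^\top)/2$. We use Bernstein's inequality: a trigonometric polynomial $\phi$ with angular frequencies at most $\Omega$ satisfies $\|\phi'\|_\infty\le\Omega\|\phi\|_\infty$.

### A. Distributed primal-dual dynamics

The graph is connected, undirected and unweighted, with $N\ge2$ nodes, incidence matrix $B$ and Laplacian $L=BB^\top$. The extreme nonzero eigenvalues of $L$ are $\lambda_2$ and $\lambda_N$. Fix $0<\mu<\ell$ and set
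$$\gamma=\lambda_2/\lambda_N,\qquad \delta=(\ell-\mu)/(\ell+\mu).$$
Let $f(x)=\sum_i f_i(x_i)$ with $\mu\le f_i''\le\ell$. For $A=B^\top$ or $A=L$, and $\tau>0$, the dynamics are
$$\dot x=-\nabla f(x)-A^\top\lambda,\qquad \tau\dot\lambda=Ax .$$
Put $s=\tau^{-1/2}$, $y=\lambda/s$ and $z=(x,y)$. The Jacobian becomes the saddle matrix
$$S_Q=\begin{bmatrix}-Q&-sA^\top\\ sA&0\end{bmatrix},$$
where $Q$ is diagonal with entries in $[\mu,\ell]$. We call such $Q$ *admissible*. The subspace $\mathcal V=\mathbb R^N\times\operatorname{img}A$ is invariant.

### B. Local certificates

**Definition 1 (Certificate).** A symmetric matrix $P$ is a *certificate with rate $c>0$* if, for all admissible $Q$ and all nonzero $z\in\mathcal V$,
$$z^\top Pz>0\qquad\text{and}\qquad z^\top PS_Qz\le-c\,z^\top Pz .$$

Give each edge length one. Place each variable at its node or, for incidence multipliers, at the midpoint of its edge.

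**Definition 2 (Locality).** Let $r\ge1$ be an integer. A matrix or quadratic form is *$r$-local* if its entries vanish between variables at distance greater than $r$. We denote by $c_r$ the supremum of the rates of $r$-local certificates over all $\tau>0$. We write $c_r^{\rm inc}$ or $c_r^{\rm Lap}$ when the choice of $A$ matters.

The weight matrix of [1] contains the projector onto $\operatorname{img}A$, which acts as the identity on the dual part of $\mathcal V$. It therefore defines a $1$-local certificate.

**Remark 3 (Scope).** For $f_i(t)=\frac{\mu+\ell}{4}t^2-\frac{\ell-\mu}{2}\cos t$, every admissible $Q$ occurs as a Hessian. Our obstructions thus apply even to norms tailored to this one problem. For vector-valued agents, the obstructions follow by restriction to one coordinate, and the constructions by using $P\otimes I_n$.

## III. Local certificates for saddle matrices

For a quadratic form $\Gamma$, let $\Gamma'$ denote its derivative along the *lossless flow* $\dot x=-A^\top y$, $\dot y=Ax$.

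**Lemma 4 (Sufficient condition).** Suppose that $\Gamma$ is $r$-local and that $\Gamma'\ge a\|y\|^2-b\|x\|^2$ on $\mathcal V$, with $a,b>0$. Then every positive $c<\mu a/(a+b)$ has an $r$-local certificate for all sufficiently small $\tau$.

*Proof:* Let $V=\|z\|^2-\frac{2\mu}{s(a+b)}\Gamma$. Along $\dot z=S_Qz$, uniformly in admissible $Q$,
$$\dot V=-2x^\top Qx-\frac{2\mu}{a+b}\Gamma'+O(s^{-1})\|z\|^2\le\Big(-\frac{2\mu a}{a+b}+O(s^{-1})\Big)\|z\|^2 .$$
Also $V=(1+O(s^{-1}))\|z\|^2$. ∎

Conversely, write any certificate as $P=\begin{bmatrix}X&K\\K^\top&Y\end{bmatrix}$. We always normalize it by $\mathbf 1^\top X\mathbf 1=1$, and we define
$$W=s\operatorname{sym}(KA),\qquad G=s\operatorname{sym}(AK),\qquad H=\mu X-W .$$
If $P$ is $r$-local, then $X,W,G,H$ are $R$-local, where $R=r+1$. Expanding the product gives
$$-z^\top PS_Qz=x^\top(XQ-W)x+x^\top(QK+sXA^\top-sA^\top Y)y+y^\top Gy. \tag{1}$$

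**Lemma 5 (Necessary conditions).** Every certificate with rate $c$ has the following properties.

(i) $X\succ0$, $H\succeq0$, $\mathbf 1^\top W\mathbf 1=0$, and $G$ is positive semidefinite on $\operatorname{img}A$.

(ii) If $u\neq0$ and $A^\top Au=\sigma^2u$ with $\sigma>0$, then
$$c\,u^\top Xu\le u^\top Wu\le\mu\,u^\top Xu,\qquad c\le\mu/2,\qquad c\mu\le2s^2\sigma^2 .$$

(iii) If $\|u\|_\infty\le1$ and $q=(\mu+\ell)/2$, then
$$u^\top Xu+\mathbf 1^\top Xu^2\le\frac2\delta\big(u^\top Xu-u^\top Wu/q\big)^{1/2}.$$

*Proof:* For (i), set $Q=\mu I$ and either $y=0$ or $x=0$ in (1), and use $A\mathbf 1=0$.

For (ii), let $v=Au/\sigma$. The plane with basis $(u,0),(0,v)$ is invariant under $S_{\mu I}$, which acts on it as
$$\hat S=\begin{bmatrix}-\mu&-s\sigma\\s\sigma&0\end{bmatrix}.$$
The Gram matrix $\hat P\succ0$ of $P$ in this basis satisfies $\hat S\hat P^{-1}+\hat P^{-1}\hat S^\top\preceq-2c\hat P^{-1}$. The $(2,2)$ entry gives $s\sigma\hat P_{12}\ge c\hat P_{11}$, which is the first inequality. The second follows from $H\succeq0$. Both eigenvalues of $\hat S$ have real part at most $-c$. Hence $c\le\mu/2$ and $s^2\sigma^2\ge c(\mu-c)\ge c\mu/2$.

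For (iii), both matrices $Q=q(I\pm\delta[u])$ are admissible. By (1) with $y=0$, we have $-E\preceq Z\preceq E$ for $E=X-W/q$ and $Z=\delta\operatorname{sym}(X[u])$. Polarization gives $(\mathbf 1^\top Zu)^2\le(\mathbf 1^\top E\mathbf 1)(u^\top Eu)$. Since $\mathbf 1^\top E\mathbf 1=1$, the claim follows. ∎

## IV. Optimal local rates in distributed optimization

### A. Arbitrary graphs

**Theorem 6 (Polynomial certificates).** For both constraint types and every $r\ge1$,
$$\frac{r^2\gamma}{1+2r^2\gamma}\,\mu\le c_r\le\frac\mu2 .$$

*Proof:* The upper bound is in Lemma 5(ii). For the lower bound, let $p(t)=t\tilde p(t)$ be a polynomial of degree at most $r$. For incidence constraints, the form $\Gamma=-x^\top\tilde p(L)By$ is $r$-local, and
$$\Gamma'=y^\top p(B^\top B)y-x^\top p(L)x. \tag{2}$$
For Laplacian constraints, $\Gamma=-x^\top\tilde p(L)y$ satisfies (2) with $L$ in place of $B^\top B$.

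If $\gamma=1$, apply Lemma 4 with $p(t)=t/\lambda_2$ and $a=b=1$. Otherwise let $T_r$ be the Chebyshev polynomial of degree $r$, and set
$$T=T_r\Big(\frac{1+\gamma}{1-\gamma}\Big)\ge1+2r^2\gamma,\qquad p(t)=1-\frac1T\,T_r\Big(\frac{\lambda_N+\lambda_2-2t}{\lambda_N-\lambda_2}\Big).$$
Then $p(0)=0$ and $|p-1|\le1/T$ on $[\lambda_2,\lambda_N]$. Lemma 4 applies with $a=1-1/T$ and $b=1+1/T$. ∎

Cycles and paths have $\gamma\ge N^{-2}$. On both, therefore,
$$c_r\ge\tfrac13\mu(r/N)^2\qquad(1\le r\le N). \tag{3}$$

### B. Vertex-transitive graphs

**Theorem 7 (Obstruction under symmetry).** For both constraint types and every $r\ge1$, the following hold.

(i) On a vertex-transitive graph whose balls of radius $r+1$ contain $\nu$ nodes,
$$c_r\le8\delta^{-2}\nu(r+1)^2\lambda_2\,\mu .$$

(ii) On the cycle with $N$ nodes,
$$c_r\le64\pi^2\delta^{-2}\Big(\frac{r+1}{N}\Big)^2\mu .$$

In degree $d$ we have $\lambda_2\le2d\gamma$ and $\nu\le(d+1)^{r+1}$. Thus $c_r$ has order $\mu\gamma$, with constants that depend only on $d$, $r$ and $\delta$.

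*Proof:* A graph automorphism acts on $z$ by a signed permutation that preserves $\mathcal V$, distances and the family $\{S_Q\}$. By averaging, we may assume that $P$ is invariant. Then $X$ and $H$ have constant diagonals, and $X\mathbf 1=\mathbf 1/N$. Below, $Z$ stands for either $X$ or $H/\mu$, so that $Z\succeq0$ and $\mathbf 1^\top Z\mathbf 1=1$.

Let $\Phi$ be the multiple of the projector onto the $\lambda_2$-eigenspace that has unit diagonal. Lemma 5(ii) gives $\operatorname{tr}(H\Phi)\le(\mu-c)\operatorname{tr}(X\Phi)$. If $|\operatorname{tr}(Z\Phi)-1|\le\eta$ for both choices of $Z$, then $\mu(1-\eta)\le(\mu-c)(1+\eta)$, and so
$$c\le2\mu\eta. \tag{4}$$

(i) Lemma 5(i) and (ii) give $\operatorname{tr}W\ge0$. Average Lemma 5(iii) over $u\in\{\pm1\}^N$. By Jensen's inequality, $\operatorname{tr}X\le(2/\delta)(\operatorname{tr}X)^{1/2}$. Hence $\operatorname{tr}Z\le4/\delta^2$ and $|Z_{ij}|\le4/(\delta^2N)$.

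Write $\Phi$ as the Gram matrix of unit vectors $F_i$. The identity $(L\Phi)_{ii}=\lambda_2$ reads $\frac12\sum_{j\sim i}\|F_i-F_j\|^2=\lambda_2$. By the triangle inequality, $0\le1-\Phi_{ij}\le R^2\lambda_2$ for nodes within distance $R$. Therefore
$$|\operatorname{tr}(Z\Phi)-1|\le\sum_{i,j}|Z_{ij}|(1-\Phi_{ij})\le4\nu R^2\lambda_2/\delta^2,$$
and (4) gives the claim.

(ii) We may assume $R\le N/(2\pi)$, since otherwise the bound exceeds $\mu/2$. The matrix $Z$ is circulant. Set $\hat Z(\theta)=N\sum_{|j|\le R}Z_{0j}\cos j\theta$, so that $\hat Z(0)=1$ and $\hat Z(2\pi/N)=\operatorname{tr}(Z\Phi)$.

For $\theta\in(2\pi/N)\mathbb Z$, the value $\hat Z(\theta)$ is the sum of $u^\top Zu$ over $u=(\cos j\theta)_j$ and $u=(\sin j\theta)_j$. These vectors satisfy $u^\top Wu\ge0$ and $\mathbf 1^\top Xu^2\ge0$. Lemma 5(iii) therefore gives $0\le\hat Z(\theta)\le8/\delta^2$ on this grid.

By Bernstein's inequality, $\|\hat Z\|_\infty\le8/\delta^2+(\pi R/N)\|\hat Z\|_\infty$, so $\|\hat Z\|_\infty\le16/\delta^2$. Hence $\|\hat Z''\|_\infty\le16R^2/\delta^2$. Since $\hat Z'(0)=0$, (4) holds with $\eta=32\pi^2R^2/(\delta N)^2$. ∎

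**Remark 8 (Variable curvature is needed).** If $\ell=\mu$ and $A=B^\top$, the $1$-local form
$$V_0=\|B^\top x\|^2+\|By\|^2+(\mu/s)\,x^\top By$$
satisfies $\dot V_0=-\mu V_0$. For large $s$, adding a small multiple of $\|z\|^2$ certifies any given rate below $\mu/2$.

### C. Paths

The path and the cycle have eigenratios of the same order. Nevertheless, deleting one edge from the cycle raises $c_2^{\rm inc}/\mu$ from order $N^{-2}$ to order $N^{-2/3}$.

**Theorem 9 (Optimal local rates on paths).** There is a constant $C$, depending only on $\ell/\mu>1$, such that on the path with $N$ nodes and for all $2\le r\le N$,
$$\frac\mu C\Big(\frac rN\Big)^{2/3}\le c_r^{\rm inc}\le C\mu\Big(\frac rN\Big)^{2/3},\qquad \frac\mu3\Big(\frac rN\Big)^{2}\le c_r^{\rm Lap}\le C\mu\Big(\frac rN\Big)^{2}.$$

*Proof:* The Laplacian lower bound is (3). The other three bounds are proved in the Appendix. ∎

**Remark 10 (Origin of the exponent).** The incidence flow on a path is a damped wave equation. A linearly weighted energy flux produces decay of order $\mu h/N$ everywhere, at the price of a defect at one endpoint. The damping in a boundary layer of width $h$ can absorb this defect, provided that the gradient is penalized with weight $\mu h^2$ in the layer. This uses a total gradient weight of $\mu h^3$. An $r$-local norm can gather a weight of order $\mu r^2N$ from the rest of the path. Balancing the two gives $h=(r^2N)^{1/3}$.

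## V. Conclusion

On vertex-transitive graphs of bounded degree, the synchronizability ratio in [1] is, up to constants, the cost of using a quadratic norm of bounded range. On paths with incidence constraints, that cost is only the cube root of the ratio. So the best local rate is not determined by $\lambda_2/\lambda_N$, and it can distinguish the two formulations of the consensus constraint. Our obstructions do not cover non-quadratic norms or state-dependent metrics. These cases, and the optimal order on general graphs, remain open.

## Appendix

Place the nodes of the path at $\frac12,\frac32,\dots,N-\frac12$ and the edges at $1,\dots,N-1$. Orient the edges so that
$$(B^\top x)_e=x_{e-1/2}-x_{e+1/2},\qquad (By)_a=y_{a+1/2}-y_{a-1/2},\qquad y_0=y_N=0 .$$

### A. Proof of Theorem 9: the incidence construction

Constants in this subsection are absolute. Set
$$k=\lfloor r/2\rfloor-1,\qquad \rho=2k+1\ge r/3,\qquad h=\lfloor(N\rho^2)^{1/3}\rfloor\in[1,N].$$
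Extend $x$ evenly and $y$ oddly about $0$ and $N$, and interleave them by $z_{2a}=x_a$ and $z_{2e}=y_e$. This gives a $4N$-periodic sequence. Sums and norms of such sequences are taken over one period. The lossless flow becomes $\dot z=Jz$, where $(Jz)_j=z_{j-1}-z_{j+1}$.

*Flux identity.* For any periodic solution of $\dot\xi=J\xi$, put $e_j=\xi_j^2+\xi_{j-1}\xi_{j+1}$ and $\bar\xi_j=(\xi_{j-1}+\xi_{j+1})/2$. Then $\frac{d}{dt}(\xi_j\xi_{j+1})=e_j-e_{j+1}$. A periodic sequence $\beta$ with zero sum can be written as $\beta_j=b_j-b_{j-1}$ with $b$ periodic, and
$$\frac d{dt}\sum_jb_j\xi_j\xi_{j+1}=\sum_j\beta_je_j=2\sum_j\beta_j\bar\xi_j^2-\frac12\sum_j(\beta_{j-1}-2\beta_j+\beta_{j+1})\xi_j^2. \tag{5}$$
From now on let $\xi_j=\rho^{-1}\sum_{|i|\le k}z_{j+2i}$. Both $\xi$ and $J\xi$ solve the lossless flow.

*First form.* Apply (5) to $\xi$ with $\beta_j=h/(4N)$ for $j\ne0$ and $\beta_0=h/(4N)-h$. By symmetry $\xi_0=0$ and $\xi_{-1}=\xi_1$, so $e_0=\bar\xi_0^2$. Also $\sum_je_j=2\|\bar\xi\|^2$. We obtain a form $\Gamma_1$ with
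$$\Gamma_1'=\frac h{2N}\|\bar\xi\|^2-h\bar\xi_0^2 .$$

*Second form.* Fix a smooth $\Psi\ge0$ that is supported in $[-1,3]$ and equals $1$ on $[0,2]$. Let $\psi$ be the $4N$-periodization of $h^2\Psi(j/h)$. Its second differences are bounded by $C$, and its mean is at most $Ch^3/N\le C\rho^2$. Apply (5) to $J\xi$ with $2\beta=\psi-\operatorname{mean}\psi$. Since $\|J\bar\xi\|\le\|J\xi\|$, we obtain a form $\Gamma_2$ with
$$\Gamma_2'\ge h^2D-C\rho^2\|J\xi\|^2,\qquad D=\sum_{j=0}^{2h}(J\bar\xi)_j^2 .$$

For $0\le i<h$ we have $\bar\xi_0=\bar\xi_{2i}+\sum_{l=0}^{i-1}(J\bar\xi)_{2l+1}$, so $\bar\xi_0^2\le2\bar\xi_{2i}^2+2iD$. The even-indexed entries of $\bar\xi$ are moving averages of the extension of $x$, so their squares sum to at most $2\|x\|^2$. Summing over $i$ gives $h\bar\xi_0^2\le4\|x\|^2+h^2D$. Using $\|\bar\xi\|^2=\|\xi\|^2-\frac14\|J\xi\|^2$, we conclude that, for an absolute constant $C_1$,
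$$\Gamma_1'+\Gamma_2'\ge\frac h{2N}\|\xi\|^2-4\|x\|^2-\frac{C_1}2\rho^2\|J\xi\|^2. \tag{6}$$

*Third form.* Let $L_e=B^\top B$. The map $z\mapsto\xi$ acts as $F(L)$ on $x$ and as $F(L_e)$ on $y$, where $F$ is the polynomial of degree $k$ defined by
$$F(4\sin^2\theta)=\frac{\sin\rho\theta}{\rho\sin\theta}.$$
Thus $F(0)=1$, and on $[0,4]$ we have $F(t)^2\le1$ and $\rho^2tF(t)^2\le4$. Moreover,
$$\|\xi\|^2\ge2y^\top F(L_e)^2y,\qquad \|J\xi\|^2=2x^\top LF(L)^2x+2y^\top L_eF(L_e)^2y .$$
Let $\Gamma_3$ be the form in (2) for $p(t)=C_1\rho^2tF(t)^2+1-F(t)^2$. By (6), the sum $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ satisfies
$$\Gamma'\ge y^\top\Big(\frac hNF(L_e)^2+I-F(L_e)^2\Big)y-(8C_1+5)\|x\|^2\ge\frac hN\|y\|^2-(8C_1+5)\|x\|^2 .$$

Folding the periodic extension back onto the path does not increase distances. All three forms therefore have range at most $2k+\frac32\le r$. Lemma 4 gives
$$c_r^{\rm inc}\ge\frac{\mu h}{(8C_1+6)N}\ge\frac\mu C\Big(\frac rN\Big)^{2/3}. \qquad\blacksquare$$

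### B. A localization lemma

For $k\in\mathbb Z$ define
$$u_k(t)=\cos\frac{\pi kt}N,\qquad v_k(t)=\sin\frac{\pi kt}N,\qquad \sigma_k=2\sin\frac{\pi k}{2N}.$$
When used as vectors, even functions are sampled at the nodes and odd functions at the edges. Then $B^\top u_k=\sigma_kv_k$ and $Bv_k=\sigma_ku_k$.

Assume $R\le N/2$. Let $\xi$ be a smooth $2N$-periodic function whose support has measure at most $6R$ per period, with $|\xi|\le\beta$ and $|\xi''|\le\beta/R^2$. Estimating its Fourier coefficients directly, and after two integrations by parts, gives
$$|\hat\xi_l|\le C\beta\omega_l,\qquad \omega_l=\frac{R/N}{1+(lR/N)^2},\qquad \sum_{l\in\mathbb Z}\omega_l\le C. \tag{7}$$

**Lemma 11 (Localization).** Let $\kappa\ge1$ be an integer with $\varepsilon=R\kappa/N\le1$. Let $\phi$ be a real trigonometric polynomial of period $2N$ and degree at most $4\kappa$, with $\|\phi\|_\infty\le1$. Let $Z\succeq0$ be $R$-local. The following hold with an absolute constant $C$.

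(i) If $Z$ is indexed by nodes, $u_k^\top Zu_k\le1$ for all $k$, and $\phi$ is even, then
$$|\phi^\top Z\phi-\mathbf 1^\top Z\phi^2|\le C\varepsilon^2 .$$

(ii) If $Z$ is indexed by edges, $v_k^\top Zv_k\le1$ for all $k$, and $\phi$ is odd, then
$$\phi^\top Z\phi\le\frac C\kappa\sum_{k=1}^\kappa v_k^\top Zv_k+C\varepsilon^2 .$$

*Proof:* Cholesky factorization preserves bandwidth, so $Z=\sum_ag_ag_a^\top$ with $g_a$ supported in $[a,a+R]$. In case (i) put $n_a^2=\sum_l\omega_l(g_a^\top u_l)^2$. In case (ii) use $v_l$ in place of $u_l$. In both cases $\sum_an_a^2\le C$.

Let $\eta$ be smooth and $2N$-periodic, with the parity of $\phi$. We claim that
$$|\eta^{(i)}|\le\beta R^{-i}\ \text{ on }[a-R,a+2R]\text{ for }i=0,1,2\quad\Longrightarrow\quad|g_a^\top\eta|\le C\beta n_a. \tag{8}$$
To see this, take a periodic bump $\zeta$ supported in that interval, equal to $1$ on $[a,a+R]$, with $|\zeta^{(i)}|\le CR^{-i}$. Multiply $\eta$ by the even cutoff $1-(1-\zeta(t))(1-\zeta(-t))$. This changes neither its parity nor $g_a^\top\eta$. Expand the product in its cosine or sine series, and apply (7) and the Cauchy–Schwarz inequality.

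(i) Let $\eta=\phi-\phi(a)$. By Bernstein's inequality, (8) applies to $\eta$ with $\beta=C\varepsilon$ and to $\eta^2$ with $\beta=C\varepsilon^2$. Direct expansion gives
$$(g_a^\top\phi)^2-(g_a^\top\mathbf 1)(g_a^\top\phi^2)=(g_a^\top\eta)^2-(g_a^\top\mathbf 1)(g_a^\top\eta^2).$$
The right side is at most $C\varepsilon^2(n_a^2+n_a|g_a^\top\mathbf 1|)$ in absolute value. Sum over $a$ and use $\sum_a(g_a^\top\mathbf 1)^2\le1$.

(ii) Let $\theta=\pi\min\{a,N-a\}/N$ and
$$\Sigma=\frac1\kappa\sum_{k=1}^\kappa v_k(a)^2=\frac1\kappa\sum_{k=1}^\kappa\sin^2k\theta .$$
We have $\Sigma\ge C^{-1}\min\{1,\kappa\theta\}^2$. For $\kappa\theta\ge\pi$, this follows from $|\sum_{k=1}^\kappa\cos2k\theta|\le1/\sin\theta\le\kappa/2$. For $\kappa\theta<\pi$, it follows from $\sin k\theta\ge2k\theta/\pi$ for $k\le\max\{1,\kappa/2\}$. Since $\phi(0)=\phi(N)=0$, Bernstein's inequality gives $\phi(a)^2\le C\Sigma$.

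Define
$$\tilde\phi=\frac{\phi(a)}{\kappa\Sigma}\sum_{k=1}^\kappa v_k(a)\,v_k .$$
By the Cauchy–Schwarz inequality, $\|\tilde\phi\|_\infty\le C$ and $(g_a^\top\tilde\phi)^2\le\frac C\kappa\sum_{k=1}^\kappa(g_a^\top v_k)^2$. The odd polynomial $\phi-\tilde\phi$ vanishes at $a$, so (8) applies to it with $\beta=C\varepsilon$. Hence
$$(g_a^\top\phi)^2\le\frac C\kappa\sum_{k=1}^\kappa(g_a^\top v_k)^2+C\varepsilon^2n_a^2 .$$
Sum over $a$. ∎

For the two upper bounds, fix any $\tau>0$ and any $r$-local certificate with rate $c$. Constants may now depend on $\delta$. Since $c\le\mu/2$, we may assume that $N/R$ exceeds any such constant.

Put $X_k=u_k^\top Xu_k$, $w_k=u_k^\top Wu_k$ and $M=\max_kX_k$. Each $u_k$ is zero or an eigenvector of $L$, so $w_k\ge0$. Since $u_k^2=(1+u_{2k})/2$, we have $\mathbf 1^\top Xu_k^2\ge-\sqrt M/2$. Lemma 5(iii) then gives $M\le(2/\delta+1/2)\sqrt M$. Together with Lemma 5(ii), this yields
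$$X_k\le C\ \text{ and }\ 0\le w_k\le C\mu\ \text{ for all }k,\qquad w_k\ge cX_k\ \text{ for }0<|k|<N. \tag{9}$$
Lemma 11(i) now applies to constant multiples of $X$ and $H/\mu$. For even $\phi$ as in that lemma,
$$|\phi^\top X\phi-\mathbf 1^\top X\phi^2|\le C\varepsilon^2,\qquad |\phi^\top W\phi-\mathbf 1^\top W\phi^2|\le C\mu\varepsilon^2. \tag{10}$$

### C. Proof of Theorem 9: the incidence upper bound

Here $\operatorname{img}A=\mathbb R^{N-1}$, so $G\succeq0$. Also $v_k^\top Gv_k=s\sigma_ku_k^\top Kv_k=w_k$ for all $k$.

Choose $\kappa=\lfloor(N/R)^{2/3}\rfloor$, so that $\varepsilon^2\le1/\kappa$. We must prove $c\le C\mu/\kappa$, and we may assume $c\ge\mu/\kappa$. Define
$$\chi=\frac1{2\kappa+1}\sum_{|k|\le\kappa}u_{2k},\qquad\text{so that}\qquad \chi^2=\sum_{|k|\le2\kappa}\alpha_ku_{2k},\quad \alpha_k=\frac{2\kappa+1-|k|}{(2\kappa+1)^2}.$$
The weights $\alpha_k$ sum to one and are at most $1/\kappa$. They are at least $1/(9\kappa)$ for $|k|\le\kappa$. Set
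$$\bar w=\sum_{|k|\le2\kappa}\alpha_kw_k,\qquad m=\mathbf 1^\top X\chi^2 .$$
The number $m$ measures the weight that the norm places near the endpoints. By (10) with $\phi=u_k$, for $|k|\le2\kappa$,
$$2X_k=1+\mathbf 1^\top Xu_{2k}+O(1/\kappa),\qquad 2w_k=\mathbf 1^\top Wu_{2k}+O(\mu/\kappa). \tag{11}$$

*Step 1: lower bound on $\bar w$.* By (10), $m\ge\chi^\top X\chi-C/\kappa\ge-C/\kappa$. By (9) and (11),
$$\bar w\ge c\Big(\sum_k\alpha_kX_k-\alpha_0\Big)\ge c\Big(\frac{1+m}2-\frac C\kappa\Big)\ge\frac c4. \tag{12}$$

*Step 2: upper bound on $\bar w$.* By (11), (10) and $W\preceq\mu X$,
$$2\bar w\le\mathbf 1^\top W\chi^2+\frac{C\mu}\kappa\le\mu\chi^\top X\chi+\frac{C\mu}\kappa\le\mu m+\frac{C\mu}\kappa. \tag{13}$$

*Step 3: upper bound on $m$.* Consider the odd polynomial
$$y=\sum_{0<|k|\le2\kappa}\frac{\alpha_k}{\sigma_{2k}}v_{2k},\qquad\text{for which}\qquad By=\chi^2-\alpha_0\mathbf 1 .$$
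Its values at the edges are partial sums of $\chi^2-\alpha_0$, and the entries of $\chi^2\ge0$ sum to $N\alpha_0$. Thus $|y|\le N/\kappa$ at all integers. Since $\kappa/N$ is small, Bernstein's inequality gives $\|y\|_\infty\le2N/\kappa$ on the real line. Apply Lemma 11(ii) to a constant multiple of $G/\mu$. Using $\mu/\kappa\le c\le4\bar w$, we get
$$y^\top Gy\le C(N/\kappa)^2(\bar w+\mu/\kappa)\le C(N/\kappa)^2\,\bar w. \tag{14}$$

Evaluate (1) at $Q=\mu I$ and $z=(\mathbf 1,ty)$. Since $A\mathbf 1=0$,
$$\mu+t\big(\mu\mathbf 1^\top Ky+s(m-\alpha_0)\big)+t^2y^\top Gy\ge0\qquad\text{for all }t\in\mathbb R .$$
The discriminant is therefore nonpositive, which gives
$$s(m-\alpha_0)\le2\sqrt{\mu\,y^\top Gy}-\mu\mathbf 1^\top Ky. \tag{15}$$

To bound the last term, note that $2\,\mathbf 1^\top Wu_{2k}=s\sigma_{2k}\mathbf 1^\top Kv_{2k}$. By (11) and $w_k\ge0$, we have $\mathbf 1^\top Wu_{2k}\ge-C\mu/\kappa$. Since $|\sigma_{2k}|\ge4|k|/N$ for $|k|\le2\kappa$,
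$$\mathbf 1^\top Ky=\frac2s\sum_{0<|k|\le2\kappa}\frac{\alpha_k}{\sigma_{2k}^2}\,\mathbf 1^\top Wu_{2k}\ge-\frac{C\mu N^2}{s\kappa^2}. \tag{16}$$

Lemma 5(ii) with $\sigma_1\le\pi/N$ gives $\mu N^2/s^2\le2\pi^2/c$. This eliminates $s$ from (14)–(16):
$$m\le\frac C\kappa\Big(1+\sqrt{\frac{\bar w}c}+\frac\mu{\kappa c}\Big)\le\frac C\kappa\cdot\frac{\bar w}c .$$
The last inequality uses (12) and $c\ge\mu/\kappa$.

Substituting into (13), and using (12) once more, gives $\bar w\le C\mu\bar w/(\kappa c)$. Since $\bar w>0$, we conclude that $c\le C\mu/\kappa\le C\mu(r/N)^{2/3}$. ∎

### D. Proof of Theorem 9: the Laplacian upper bound

Let $U=s\operatorname{sym}K$. Since $A=L$, we have $G+W=LU+UL$ and
$$u_k^\top Gu_k=w_k=\sigma_k^2\,u_k^\top Uu_k .$$
If $i,j\notin2N\mathbb Z$, then $u_i,u_j\in\operatorname{img}L$. The Cauchy–Schwarz inequality for $G$, $X$ and $H$, together with (9), gives
$$(\sigma_i^2+\sigma_j^2)\,|u_i^\top Uu_j|=|u_i^\top(G+W)u_j|\le C\mu. \tag{17}$$
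We use locality to transfer this bound from high to low frequencies.

For even $2N$-periodic functions define the bilinear form
$$\langle\phi,\psi\rangle=\frac12\sum_{a,b}U_{ab}\big(\phi(a-b)\psi(a+b)+\psi(a-b)\phi(a+b)\big).$$
The product formula for cosines gives $\langle u_j,u_k\rangle=u_{j+k}^\top Uu_{j-k}$. Let $\Lambda$ be the maximum of $|\langle u_j,u_k\rangle|$, and fix a pair $(j,k)$ that attains it.

Let $\kappa=\lfloor\varepsilon_0N/R\rfloor\ge1$, where $\varepsilon_0\le1/7$ is an absolute constant chosen below. Choose integers $j'$ and $k'$, within $3\kappa$ of $j$ and $k$ respectively, such that both are at distance at least $\kappa$ from $N\mathbb Z$ and
$$j'\not\equiv\pm k,\qquad k'\not\equiv\pm j,\ \pm j'\pmod{2N}.$$
This is possible because each choice has $6\kappa+1\le N$ consecutive candidates, of which at most $2\kappa+3$ are excluded. For all integers $i,l$,
$$\sigma_{i+l}^2+\sigma_{i-l}^2=4-4\cos\frac{\pi i}N\cos\frac{\pi l}N .$$
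For the pairs $(j',k)$, $(j,k')$ and $(j',k')$, this quantity is at least $8\kappa^2/N^2$. By (17), the corresponding three values of the bilinear form are at most $C\mu N^2/\kappa^2$ in absolute value. With $\phi=u_j-u_{j'}$ and $\psi=u_k-u_{k'}$, it follows that
$$\Lambda\le|\langle\phi,\psi\rangle|+C\mu N^2/\kappa^2. \tag{18}$$

Let $\zeta$ be an even periodic bump supported in $[-2R,2R]$, equal to $1$ on $[-R,R]$, with $|\zeta^{(i)}|\le CR^{-i}$. Locality of $U$ gives $\langle(1-\zeta)\phi,(1-\zeta)\psi\rangle=0$. Hence
$$\langle\phi,\psi\rangle=\langle\zeta\phi,\psi\rangle+\langle\phi-\zeta\phi,\zeta\psi\rangle .$$
The function $\zeta\phi$ is the real part of $e^{\mathrm i\pi jt/N}\xi(t)$, where $\xi(t)=\zeta(t)(1-e^{\mathrm i\pi(j'-j)t/N})$. Estimate (7) applies to $\xi$ with $\beta=O(\varepsilon_0)$. The cosine coefficients of $\zeta\phi$ therefore have absolute sum $O(\varepsilon_0)$, and the same holds for $\zeta\psi$. Expanding bilinearly gives $|\langle\phi,\psi\rangle|\le C_0\varepsilon_0\Lambda$, with $C_0$ absolute.

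Take $\varepsilon_0\le1/(2C_0)$. Then (18) yields $\Lambda\le C\mu R^2$, and so
$$w_l=\sigma_l^2\langle u_l,u_0\rangle\le C\mu R^2/N^2\qquad(l=1,2).$$
Finally, apply (10) with $\kappa=1$ and $\phi=u_1$. It gives $2X_1\ge1-\sqrt{X_2}-CR^2/N^2$, so $\max\{X_1,X_2\}\ge1/9$. By (9),
$$c\le9\max\{w_1,w_2\}\le C\mu(r/N)^2. \qquad\blacksquare$$
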